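\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}
\newenvironment{proof}{\subparagraph{Proof}\mbox{}\par}{\hfill$\Box$\par\bigskip}
\newcommand{\mdim}{\operatorname{mdim}}
\newcommand{\pw}{{\cal P}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cS}{{\cal S}}

\title{Coding trees by sets and by multisets is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2-dimension of a finite partial order is the least number of labels needed to
represent it by sets under inclusion. We show that it is NP-complete to decide
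whether a rooted tree, of unbounded degree, has 2-dimension at most $k$. This
answers a question left open by Habib, Nourine, Raynaud and Thierry in 2004.
We prove the same for the codings by multisets studied by Gabbay and Schlechta, in
which one label may be repeated. For these, binary trees suffice. If the
Exponential Time Hypothesis holds, neither problem can be solved in time
$2^{2^{o(k)}}$ times a polynomial in the size of the tree.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Coding by sets and multisets}

To code a finite partial order $P$ is to give each element a set of labels, in such
a way that the order becomes inclusion. The least number of labels is the
2-dimension $\dim_2(P)$, see \cite{Tro75}. Such codings are used for subtype tests
in inheritance hierarchies, see \cite{Cas93} and \cite{KVH97}. Trees are the case
of single inheritance.

For arbitrary orders, the problem is NP-complete, a result going back to J.~Stahl
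and R.~Wille \cite{SW86}. M.~Habib, L.~Nourine, O.~Raynaud and E.~Thierry
\cite{HNRT04} gave a detailed proof, added non-approximability results, and found a
4-approximation for trees. They left open whether the 2-dimension of a tree can be
computed in polynomial time. Later work on trees, e.g.\ \cite{GBR18}, improves the
heuristics. To our knowledge, the question has remained open.

Codings by multisets come from the analysis of a fortiori arguments by
M.~Abraham, D.~Gabbay and U.~Schild \cite{AGS09}. In the chapter ``Coding graphs by
multisets'' of \cite{GS11}, D.~Gabbay and K.~Schlechta consider codings where one
label $a$ may be repeated and all other labels are simple. We write $\mdim(P)$ for
the least number of simple labels in such a coding. They doubt that there is a good
way to minimize the number of labels, and show by examples, for sets and for
multisets, that one cannot proceed level by level. Their examples do not exclude
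algorithms which look ahead, and they are not trees.

We show that both problems are hard already for trees.

\begin{theorem}\rm\label{Main}
Let the input be a rooted tree $P$ and a number $k$.
\begin{enumerate}
\item[(1)] It is NP-complete to decide whether $\dim_2(P)\le k$. The degree of $P$
is not bounded here.
\item[(2)] It is NP-complete to decide whether $\mdim(P)\le k$, even if every inner
node of $P$ has exactly two children.
\item[(3)] Both problems can be solved in time $2^{O(k2^k)}\,|P|^{O(1)}$. If the
Exponential Time Hypothesis holds, neither can be solved in time
$2^{2^{o(k)}}\,|P|^{O(1)}$.
\end{enumerate}
\end{theorem}

The Exponential Time Hypothesis \cite{IP01} implies that 3-SAT in $\nu$ variables
cannot be solved in time $2^{o(\nu)}$. A doubly exponential lower bound was known
for the related problem of covering an arbitrary bipartite graph by bicliques
\cite{CIK16}. The NP-completeness of embedding a tree into a hypercube as a
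subgraph \cite{WC90} concerns a different notion of embedding, which need not
respect any order.

\subsection{Overview}

We begin with three small examples and the definitions.

Section \ref{Basic} shows how one tree can impose many conditions on one unknown
set of 0/1-sequences. Section \ref{Latin} uses this to express the completion of a
Latin square by the shape of a binary tree. Sections \ref{Multi} and \ref{Sets}
pass from there to codings by multisets and by sets. Section \ref{End} puts the
pieces together.

Some ideas are borrowed. It is observed in \cite{GS11} that, if an antichain uses
all sets of simple labels and two nodes divide it into equal halves, then a single
label separates the halves. Fact \ref{MultiSound} develops this observation. In the
set case we count the sets which a tree makes unavailable to others. This is close
to the use of convex hulls by G.~Katona and D.~Nagy \cite{KN15}, and by A.~Dove and
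J.~Griggs \cite{DG15}, though we need an exact count where their results are
asymptotic. Reading a Latin square as an array with prescribed line sums is
standard, see \cite{IJ94}.

\subsection{Discussion of some simple examples}

We put the root at the bottom, so a node inherits the labels of its parent. We
write $a^2bc$ for the multiset with two copies of $a$ and one each of $b$ and $c$.

\begin{example}\rm
Code the complete binary tree with four leaves as follows. The root is $\emptyset$.
Its first child is $a^2$, with leaves $a^3$ and $a^2c$. Its second child is $b$,
with leaves $ab$ and $bc$.

The simple parts of the leaves are $\{\emptyset,c\}$ on one side and $\{b,bc\}$ on
the other. Apart from $b$, this is the same family twice. We will see that such
agreement is forced whenever the leaves use up all sets of simple labels.
\end{example}

\begin{example}\rm\label{ExSet}
Code the same tree by sets, with $p$ and $q$ for the children of the root. If the
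leaves are $pu,pv,qu,qv$, then four one-element sets lie below a leaf. If the leaves
are $pu,pv,qu,qw$, there are five. So agreement of the two sides saves room. A large
antichain placed beside the tree can make this saving necessary.
\end{example}

\begin{example}\rm
Remove one point of weight 2 from the set of all $x\in\{0,1\}^4$ of weight at most
2. The six possible results differ only by a permutation of coordinates, so they
have decision trees of the same shapes. A shape can thus say that exactly one of
several points is missing, and leave open which one. This is the source of the
hardness.
\end{example}

\subsection{Basic definitions}

\begin{definition}\rm
(1) A \emph{tree} is a finite partial order with a least element, the root, in which
the elements below any node form a chain. Its maximal elements are the leaves. The
root has depth 0. $N(v)$ is the number of leaves $\ge v$, and $N(T)$ the number of
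leaves of $T$.

(2) A tree is \emph{binary} iff every inner node has exactly two children, which are
not ordered. $\langle T,T'\rangle$ is the tree with a new root and the two subtrees
$T$ and $T'$.

(3) An inner node $v$ of a binary tree is \emph{fair} iff $N(u)>N(v)/4$ for both
children $u$. Equivalently, the two numbers $N(u)$ differ by less than $N(v)/2$.
\end{definition}

\begin{definition}\rm
Let $[k]:=\{1,\dots,k\}$.

(1) $\dim_2(P)\le k$ iff there is $\phi:P\to\pw([k])$ such that
$u\le v\Leftrightarrow\phi(u)\subseteq\phi(v)$.

(2) $\mdim(P)\le k$ iff there are exponents $e_v\in\mathbb N$ and sets
$A_v\subseteq[k]$ such that
$u\le v\Leftrightarrow(e_u\le e_v\text{ and }A_u\subseteq A_v)$.
The code of $v$ is the multiset $a^{e_v}A_v$.
\end{definition}

Both numbers stay the same when the order is reversed: take complements, and
subtract the exponents from a large constant. So it does not matter at which end we
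put the root.

\begin{definition}\rm
We identify $x\in\{0,1\}^I$ with a subset of $I$, and call $|x|$ its weight. A
\emph{subcube} is obtained by fixing some coordinates. A \emph{down-set} is a set
closed under subsets. For $X\subseteq\{0,1\}^I$ and $i\in I$, the two
\emph{sections} of $X$ by $i$ are the subsets of $\{0,1\}^{I-\{i\}}$ obtained by
fixing $x_i=0$ and $x_i=1$. The \emph{bias} of $i$ in $X$ is the absolute difference
of their sizes.
\end{definition}

\begin{definition}\rm\label{Fit}
Let $T$ be a binary tree and $\emptyset\ne X\subseteq\{0,1\}^I$. We define by
recursion:

(1) $T$ is a \emph{splitting tree} of $X$ iff either $T$ is one node and $|X|=1$, or
$T=\langle T',T''\rangle$ and $T',T''$ are splitting trees of the two sections of
$X$ by some coordinate, both sections being non-empty.

(2) $T$ \emph{fits} $X$ iff $N(T)=|X|$ and the following holds in case the root of
$T$ is fair: there is a coordinate such that one of the two sections of $X$ is
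contained in the other, and one subtree of the root fits one section, and the other
subtree fits the other.
\end{definition}

Both notions are invariant under renaming coordinates. Every non-empty $X$ has a
splitting tree. It has depth at most $|I|$, and one can be computed in time
polynomial in $|X|$ and $|I|$.

We use three published results.
\begin{itemize}
\item It is NP-complete to decide whether a partial Latin square can be completed
\cite{Col84}. That is, some cells of an $n\times n$ array contain elements of $[n]$,
and the others are to be filled so that each element occurs once in every row and
once in every column.
\item The LYM inequality, see \cite{Lub66}: an antichain $\cA\subseteq\pw([n])$
satisfies $\sum_{A\in\cA}\binom n{|A|}^{-1}\le1$.
\item Any $\nu$ vertices of a hypercube span at most $\frac12\nu\log_2\nu$ edges,
see \cite{Har76}.
\end{itemize}

\section{Basic results on splitting}\label{Basic}

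\subsection{A local criterion}

\begin{fact}\rm\label{Local}
Let $z$ map the leaves of a binary tree $T$ injectively into $\{0,1\}^I$. Let $Z_v$
be the image of the leaves $\ge v$. Suppose that for every fair node, with children
$u,u'$, there is a coordinate $i$ such that

(a) $i$ is 0 on one of $Z_u,Z_{u'}$, and 1 on the other,

(b) flipping $i$ maps one of $Z_u,Z_{u'}$ into the other.

Then $T$ fits the image of $z$.
\end{fact}

\begin{proof}
By induction on $T$. The cardinalities agree, so we may assume that the root is
fair. Take its coordinate $i$. By (a) and (b), the sections by $i$ are $Z_u$ and
$Z_{u'}$ with $i$ deleted, and one contains the other. On each of the two subtrees,
$i$ is constant, so by (a) it is not the coordinate of any node there. The
hypothesis therefore holds for both subtrees after deleting $i$.
\end{proof}

\subsection{Composition of tests}

\begin{definition}\rm
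A \emph{composition of depth $j$} of binary trees $W_1,\dots,W_t$, all with the same
number of leaves, is obtained from the complete binary tree of depth $j$ by
replacing each leaf with some $W_i$, every $W_i$ being used at least once.
\end{definition}

\begin{fact}\rm\label{Comp}
Let $W$ be a composition of depth $j$ of $W_1,\dots,W_t$.

(1) If all $W_i$ are splitting trees of $X$, then $W$ is a splitting tree of
$\{0,1\}^j\times X$.

(2) If $W$ fits $Y\subseteq\{0,1\}^I$, then $Y=\{0,1\}^J\times X$ for some
$J\subseteq I$ with $|J|=j$, and some $X$ which all $W_i$ fit.
\end{fact}

\begin{proof}
(1) is immediate. We show (2) by induction, the case $j=0$ being trivial.

The root is fair. The two sections given by Definition \ref{Fit} are nested and of
equal size, so they are the same set $Y_1$. Both subtrees fit $Y_1$. By induction,
they give two decompositions
$Y_1=\{0,1\}^{J'}\times X'=\{0,1\}^{J''}\times X''$ with $|J'|=|J''|=j-1$.
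Membership in $Y_1$ does not depend on the coordinates in $J'\cup J''$. A
permutation of these coordinates which maps $J''$ to $J'$ thus maps $X''$ to $X'$.
So all $W_i$ fit $X'$.
\end{proof}

Thus we can make many trees speak about one unknown set $X$. We call these trees
\emph{tests}.

\subsection{A set whose coordinates can be recognized}

\begin{fact}\rm\label{Fibre}
Let $p\ge4$ and $s:=2p+1$. There is a down-set $\Phi\subseteq\{0,1\}^s$, computable
in time $2^{O(p)}$, with $|\Phi|>2^{2p}$, whose coordinates have pairwise different
biases $\beta_1,\dots,\beta_s$, all satisfying $2^p\le\beta_i<|\Phi|/2$.
\end{fact}

\begin{proof}
Call the coordinates $\xi_1,\dots,\xi_p,\zeta_0,\dots,\zeta_p$. Let $\Gamma$ consist
of all sets of $\xi$'s, all sets of $\zeta$'s, and the pairs $\{\xi_i,\zeta_j\}$
with $j<i$. This is a down-set, and
\[
|\Gamma|=3\cdot2^p-1+\binom{p+1}2<2^{p+2}.
\]
The coordinate $\xi_i$ lies in $2^{p-1}+i$ members of $\Gamma$, and $\zeta_j$ lies
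in $2^p+p-j$ members. These degrees are pairwise different, and at most $2^p+p$.

Let $\Phi$ be the set of all $y$ whose complement is not in $\Gamma$. It is a
down-set of size $2^{2p+1}-|\Gamma|>2^{2p}$. A coordinate of degree $D$ in $\Gamma$
has bias $|\Gamma|-2D$ in $\Phi$. This is at least
$2^p-1+\binom{p+1}2-2p\ge2^p$, and less than $2^{p+2}<|\Phi|/2$.
\end{proof}

\section{The shape of a tree can express a Latin square}\label{Latin}

\begin{proposition}\rm\label{Core}
From a partial Latin square of order $n\ge2$, one can compute in polynomial time a
number $k$ with $45\le k=O(\log n)$, and a binary tree $T$ of depth at most $k$,
such that:

(1) If the square has a completion, then $T$ is a splitting tree of a down-set in
$\{0,1\}^k$.

(2) If $T$ fits some subset of $\{0,1\}^k$, then the square has a completion.
\end{proposition}

The proof takes the rest of this section.

\subsection{Discussion}

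A test tells us the sizes of sections, but not the coordinates which produce them.
We have to recover the coordinates from the sizes.

We work with an address cube, and put above each address a copy of $\Phi$ from which
a few points are removed. All coordinates of $\Phi$ have large bias, so an almost
even split must use the address. In one half of the address cube, the numbers of
removed points are large and all different. They serve as names. In the other half,
at most one point is removed at each address, and these removals describe the square.

One test establishes the names. Three more say that exactly one candidate is chosen
on each line of the square, in each of the three directions.

\subsection{Systematic construction}

\subsubsection{Lines and selections}

Let $q\ge2$ be the least even number with $\binom q{q/2}\ge n$, and fix different
\emph{code words} $w_1,\dots,w_n\in\{0,1\}^q$ of weight $q/2$. Set
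\[
m:=3q,\qquad p:=2m+5,\qquad s:=2p+1,\qquad k:=m+s+4=5m+15 .
\]
We view $x\in\{0,1\}^m$ as three blocks of length $q$. A \emph{candidate} is a point
$(w_i,w_j,w_l)$. It stands for the entry $l$ in cell $(i,j)$, and has weight $m/2$.

For $t=1,2,3$, a \emph{$t$-line} is a subcube in which block $t$ is free and the
other two blocks are fixed to code words. So the 3-lines correspond to the cells. A
\emph{$t$-selection} is a set of candidates with exactly one point on each $t$-line.
For $t=3$, we also require that it contains the prescribed entries. A completion is
the same as a set which is a $t$-selection for all three $t$.

For each $t$ separately, it is trivial to find a $t$-selection. Fix one, $\Lambda_t$.

Let $\cQ_t$ be the partition of $\{0,1\}^m$ into the $t$-lines and the remaining
single points, except that in $\cQ_3$ the lines of the prescribed cells are also
broken into single points. Let $D_t$ be the binary tree which splits $\{0,1\}^m$
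first by the coordinates outside block $t$, then by those in block $t$, and stops on
reaching a member of $\cQ_t$. Its leaves are the members of $\cQ_t$.

Finally, set $\Lambda_0:=\Lambda_3$ and $\cQ_0:=\{\{0,1\}^m\}$, and let $D_0$ be a
single node.

\subsubsection{The intended sets}

Take $\Phi$ from Fact \ref{Fibre}, and set $M:=|\Phi|$. List $\Phi$ by
non-increasing weight, and let $\Phi_j$ be $\Phi$ without the first $j$ points. The
$\Phi_j$ form a decreasing sequence of down-sets.

For a selection $\Lambda$ and $x\in\{0,1\}^m$, define
\[
d_\Lambda(x):=\begin{cases}1&\text{if }x\in\Lambda\text{ or }|x|>m/2,\\
0&\text{otherwise,}\end{cases}
\qquad\quad
\lambda(x):=2^m+1+\sum_{i=1}^m2^{i-1}x_i .
\]
The \emph{names} $\lambda(x)$ are pairwise different, and
$2^m<\lambda(x)\le2^{m+1}$. Define $g_\Lambda$ on $\{0,1\}^{1+m}$ by
$g_\Lambda(0,x):=d_\Lambda(x)$ and $g_\Lambda(1,x):=\lambda(x)$. This function is
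monotone, so
\[
X(\Lambda):=\{(c,x,y):\ y\in\Phi_{g_\Lambda(c,x)}\}\subseteq\{0,1\}^{1+m+s}
\]
is a down-set. It has $2^{m+1}M-E$ points, where $E$ is the sum of all values of
$g_\Lambda$. All selections have $n^2$ elements, so $E$ does not depend on
$\Lambda$. We have $0<E\le2^m+2^{2m+1}<2^{2m+2}$, hence
\begin{equation}\label{Small}
8E<2^p<M .
\end{equation}

\subsubsection{The tests}

For a subcube $Q\subseteq\{0,1\}^m$, set
$Y(\Lambda,Q):=\{(x,y):x\in Q,\ y\in\Phi_{d_\Lambda(x)}\}$.

\begin{construction}\rm\label{Tests}
\mbox{}
\begin{enumerate}
\item[(1)] For $t=1,2,3$ and $Q\in\cQ_t$, let $U_t(Q)$ be any splitting tree of
$Y(\Lambda_t,Q)$. Let $U_0(\{0,1\}^m)$ be $D_3$ with each leaf $Q$ replaced by
$U_3(Q)$.
\item[(2)] Let $V(Q)$ be the tree which first splits $Q$ into single points $x$, and
continues at each $x$ with a splitting tree of $\Phi_{\lambda(x)}$.
\item[(3)] For $t=0,1,2,3$, let $T_t$ be $D_t$ with each leaf $Q$ replaced by
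$\langle U_t(Q),V(Q)\rangle$.
\item[(4)] For $i=1,\dots,s$, let $R_i$ be a splitting tree of $\Phi$ which begins
with coordinate $i$.
\item[(5)] Let $T'$ be a composition of depth $m+3$ of $R_1,\dots,R_s$. Let $T''$ be
a composition of depth 2 of $T_0,\dots,T_3$. Set $T:=\langle T',T''\rangle$.
\end{enumerate}
\end{construction}

The tree $T_t$ is a splitting tree of $X(\Lambda_t)$, where the root of
$\langle U_t(Q),V(Q)\rangle$ splits by $c$. So the four $T_t$ have the same number
of leaves. Moreover, $s=4m+11\le2^{m+3}$, as $m\ge6$. Thus (5) makes sense. The
depth of $T$ is at most $k$, and $2^k$ is polynomial in $n$, so the construction
takes polynomial time.

\subsection{A completion gives a down-set}

We show Proposition \ref{Core}, (1). Let $\Lambda$ be a completion, $t\in\{1,2,3\}$,
and $Q\in\cQ_t$.

Case 1: $Q=\{x\}$. Then $x$ is not a candidate, or $t=3$ and $x$ belongs to a
prescribed cell. Either way, $d_\Lambda(x)=d_{\Lambda_t}(x)$.

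Case 2: $Q$ is a $t$-line. Then $\Lambda$ and $\Lambda_t$ have one point each in
$Q$, and these points have the same weight. Some permutation of block $t$ maps one
to the other, and so maps $Y(\Lambda_t,Q)$ to $Y(\Lambda,Q)$.

In both cases, $U_t(Q)$ is a splitting tree of $Y(\Lambda,Q)$. This follows then for
$t=0$, too. The trees $V(Q)$ do not depend on the selection. So all four $T_t$ are
splitting trees of the same set $X(\Lambda)$. By Fact \ref{Comp}, (1), $T$ is a
splitting tree of
\[
\bigl(\{0\}\times\{0,1\}^{m+3}\times\Phi\bigr)\ \cup\
\bigl(\{1\}\times\{0,1\}^2\times X(\Lambda)\bigr).
\]
This is a down-set in $\{0,1\}^k$, because $X(\Lambda)$ is a down-set contained in
$\{0,1\}^{m+1}\times\Phi$. \hfill$\Box$

\subsection{A fit gives a completion}

We show Proposition \ref{Core}, (2). Suppose $T$ fits a subset of $\{0,1\}^k$.

\paragraph{Step 1: The product structure.}
We have $N(T')=2^{m+3}M$ and $N(T'')=N(T')-4E$. By (\ref{Small}), the root of $T$ is
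fair. So there are sets $Z''\subseteq Z'$ on $k-1$ coordinates such that $T'$ fits
$Z'$ and $T''$ fits $Z''$.

By Fact \ref{Comp}, $Z'=\{0,1\}^J\times\Psi$, where $|J|=m+3$, the set $\Psi$ has
$s$ coordinates and $M$ points, and every $R_i$ fits $\Psi$. The root of $R_i$ is
fair, as $\beta_i<M/2$. So $\beta_i$ is the bias of some coordinate in $\Psi$. The
$s$ numbers $\beta_i$ are different, so they account for all $s$ coordinates. Hence
every coordinate of $\Psi$ has bias at least $2^p>8E$. This gives:
\begin{quote}
$(*)$ If $C$ is a cube, and $Y$ arises from $C\times\Psi$ by removing at most $4E$
points, then every coordinate of $\Psi$ has bias more than $4E$ in $Y$.
\end{quote}

By Fact \ref{Comp} again, $Z''=\{0,1\}^{J_0}\times X$, where $|J_0|=2$ and every
$T_t$ fits $X$. The coordinates in $J_0$ have bias 0 in $Z''$, so $J_0\subseteq J$
by $(*)$. With $J_1:=J-J_0$, we have $|J_1|=m+1$ and
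$X\subseteq\{0,1\}^{J_1}\times\Psi$. For $\omega\in\{0,1\}^{J_1}$, set
\[
g(\omega):=M-|\{y:(\omega,y)\in X\}| .
\]
These are non-negative integers with sum $E$.

\paragraph{Step 2: The tests prescribe sums over subcubes.}
Fix $t\in\{0,1,2,3\}$. The \emph{address nodes} of $T_t$ are the nodes of $D_t$, the
roots of the $U_t(Q)$, and the nodes of the $V(Q)$ up to and including the roots of
the trees for the $\Phi_{\lambda(x)}$. If one child of an address node is an address
node, then so is the other.

In the construction, an address node $v$ of depth $j$ stands for a subcube of
$\{0,1\}^{1+m}$ with $2^{m+1-j}$ points. Let $\delta(v)$ be the sum of
$g_{\Lambda_t}$ over this subcube. Then
\[
N(v)=2^{m+1-j}M-\delta(v),\qquad 0\le\delta(v)\le E .
\]
So if the children of $v$ are address nodes, their numbers of leaves differ by at
most $E$, and $v$ is fair.

Now follow Definition \ref{Fit}, (2), for $T_t$ and $X$, from the root through the
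address nodes. By induction and $(*)$, each of these splits uses a coordinate in
$J_1$. So every address node $v$ of depth $j$ receives a subcube
$C(v)\subseteq\{0,1\}^{J_1}$ with $2^{m+1-j}$ points, and the subcubes of two
siblings are the two halves of the subcube of their parent. Comparing cardinalities,
we obtain
\begin{equation}\label{Sums}
\sum_{\omega\in C(v)}g(\omega)=\delta(v).
\end{equation}

\paragraph{Step 3: The names.}
Apply (\ref{Sums}) to $T_0$. Its root divides $\{0,1\}^{J_1}$ by some coordinate
$c^*$ into two halves. On one of them, the \emph{high} half, $g$ takes each value
$\lambda(x)$ exactly once. On the other, the \emph{low} half, the sum of $g$ is at
most $2^m$, and thus smaller than every name.

Let $\pi(x)$ be the unique point with $g(\pi(x))=\lambda(x)$. Let $\pi'(x)$ be
$\pi(x)$ with $c^*$ flipped. Set $d(x):=g(\pi'(x))$.

\paragraph{Step 4: The line sums.}
Let $t\in\{1,2,3\}$ and $Q\in\cQ_t$. Let $u$ and $v$ be the roots of $U_t(Q)$ and
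$V(Q)$ in $T_t$. By (\ref{Sums}) for the last address nodes of $V(Q)$, the values of
$g$ on $C(v)$ are the $\lambda(x)$ with $x\in Q$. So $C(v)=\pi(Q)$, which lies in the
high half. As $\delta(u)\le2^m$, the subcube $C(u)$ lies in the low half.

But $C(u)$ arises from $C(v)$ by flipping one coordinate. This must be $c^*$, and so
$C(u)=\pi'(Q)$. Now (\ref{Sums}) for $u$ says
\begin{equation}\label{Lines}
\sum_{x\in Q}d(x)=\sum_{x\in Q}d_{\Lambda_t}(x)
\qquad\text{for all }Q\in\cQ_t,\ t=1,2,3 .
\end{equation}

\paragraph{Step 5: The completion.}
If $x$ is not a candidate, then one of its blocks is not a code word. Taking for $t$
one of the other two blocks, we have $\{x\}\in\cQ_t$. So $d(x)$ is 1 if $|x|>m/2$,
and 0 otherwise, just as for every selection.

Every $t$-line is a union of members of $\cQ_t$. Subtracting the contribution of the
non-candidates in (\ref{Lines}), we see that the sum of $d$ over the candidates on
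any $t$-line is 1. The values of $d$ are non-negative integers. Hence the candidates
with $d(x)=1$ meet every line exactly once. The prescribed entries are among them,
being single points of $\cQ_3$ and members of $\Lambda_3$. So they form a
completion. \hfill$\Box$

\section{The multiset case}\label{Multi}

Let $T$ and $k$ be as in Proposition \ref{Core}. Starting from $T$, repeat
$2^k-N(T)$ times the following step: replace the present tree $W$ by
$\langle W,\text{a single leaf}\rangle$. The result $T^*$ is a binary tree with
exactly $2^k$ leaves.

\begin{fact}\rm\label{MultiCompl}
If $T$ is a splitting tree of a down-set $Z\subseteq\{0,1\}^k$, then
$\mdim(T^*)\le k$.
\end{fact}

\begin{proof}
Fix a way of splitting $Z$ according to $T$. In $T$, put the child for the value 0
on the left. At each new inner node, put the new leaf on the right.

For $v$ in $T$, let $A_v$ be the set of coordinates fixed to 1 on the path to $v$.
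If $v$ is a leaf, then $A_v$ is its point of $Z$: it is contained in this point,
thus belongs to $Z$, and obeys the same path. To the new leaves, from left to right,
assign the points outside $Z$, by non-decreasing weight. To the new inner nodes,
assign $\emptyset$.

The sets $A_v$ grow along paths. Moreover:
\begin{quote}
$(**)$ If $u$ is a right child, and $v$ is equal to or above its left sibling, then
$A_u\not\subseteq A_v$.
\end{quote}
In $T$, the splitting coordinate shows this. If $u$ is a new leaf, then the sets of
the leaves to its left form a down-set, which contains $A_v$ but not $A_u$.

Number the leaves $1,\dots,2^k$ from left to right. Let $e_v$ be $2^k$ minus the
number of the rightmost leaf $\ge v$. If $u\le v$, then $e_u\le e_v$ and
$A_u\subseteq A_v$. Suppose $u\not\le v$.

Case 1: $u$ and $v$ are incomparable. If $u$ is to the left of $v$, then $e_u>e_v$.
Otherwise, $A_u\not\subseteq A_v$, by $(**)$ at the node where their paths part.

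Case 2: $v<u$. If $u$ is in the left subtree of $v$, then $e_u>e_v$. Otherwise, let
$v_0$ and $v_1$ be the left and the right child of $v$. We have
$A_{v_1}\subseteq A_u$ and $A_v\subseteq A_{v_0}$, so $A_u\not\subseteq A_v$ by
$(**)$.
\end{proof}

\begin{fact}\rm\label{MultiSound}
If $\mdim(T^*)\le k$, then $T$ fits a subset of $\{0,1\}^k$.
\end{fact}

\begin{proof}
Let $a^{e_v}A_v$ be a coding. Two codes with the same simple part are comparable. So
every $z\subseteq[k]$ is the simple part of exactly one of the $2^k$ leaves. Write
$e(z)$ for the exponent of this leaf. As the leaves are incomparable,
$z\subsetneq z'$ implies $e(z)>e(z')$.

The leaves $\ge v$ correspond to
\[
Z_v=\{z:\ A_v\subseteq z,\ e(z)\ge e_v\}\ne\emptyset .
\]
With any $z$, this family contains all sets between $A_v$ and $z$. In particular,
$A_v$ is its least element.

Let $v$ have the children $v_0,v_1$, where $A_v\in Z_{v_0}$. Then $A_{v_0}=A_v$, and
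$D:=A_{v_1}-A_v$ is not empty. No $z\in Z_{v_0}$ contains $D$. Otherwise, $A_{v_1}$
would lie between $A_{v_0}$ and $z$, and so belong to both $Z_{v_0}$ and $Z_{v_1}$.
Therefore
\[
Z_{v_1}=\{z\in Z_v:\ D\subseteq z\}.
\]
For $z\in Z_{v_1}$ and $D'\subseteq D$, the sets $z-D'$ are pairwise different
members of $Z_v$. So $N(v)\ge2^{|D|}N(v_1)$.

If $v$ is fair, it follows that $D$ is a single coordinate. This coordinate is 0 on
$Z_{v_0}$ and 1 on $Z_{v_1}$, and flipping it maps $Z_{v_1}$ into $Z_{v_0}$. Now
apply Fact \ref{Local} to $T$.
\end{proof}

\section{The simple set case}\label{Sets}

\subsection{Discussion}

Without the repeated label, the two sides of a node have no reason to agree. We give
them the reason seen in Example \ref{ExSet}. We lengthen $T$ until its leaves lie
just above the middle layer of the Boolean lattice. Then we add an antichain which
is so large that the leaves must share as many subsets in the middle layer as they
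possibly can.

Two things could go wrong. The antichain might leave the middle layer, and a leaf
might receive more labels than its depth requires. A long chain below $T$ excludes
both.

\subsection{The construction}

Let $T$ and $k$ be as in Proposition \ref{Core}, and set
\[
h:=6k,\qquad r:=h-1,\qquad K:=2r+2=12k .
\]
Prolong every leaf of $T$ by a chain up to depth $k$. Then put a chain of $5k$ new
nodes below the root. Call the result $H$. All its leaves have depth $h$, and they
correspond to the leaves of $T$.

For every inner node of $H$, choose a child with the greatest number of leaves, and
call it \emph{heavy}. The other child, if there is one, is \emph{light}. Let $L$ be
the number of pairs $(\ell,u)$ where $\ell$ is a leaf, $u$ is heavy, and
$u\le\ell$. As $k\ge45$, we have $h^2\le2^k$, so
\begin{equation}\label{Lbound}
L\le h2^k,\qquad hL\le2^{2k}.
\end{equation}

\begin{construction}\rm
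The tree $T^\circ$ consists of
\begin{enumerate}
\item[(1)] a chain $o_0<o_1<\dots<o_{K-1}$, where $o_0$ is the root,
\item[(2)] a copy of $H$, whose root is a child of $o_1$,
\item[(3)] $\binom{2r}r-L$ \emph{extra leaves}, which are children of $o_0$.
\end{enumerate}
\end{construction}

It has $2^{O(k)}$ nodes.

For a coding $\phi$ of $H$ by sets, let $\Delta$ be the family of all subsets of the
sets $\phi(\ell)$, $\ell$ a leaf. Let $\Delta_r$ consist of its members of size $r$.

Always $|\phi(\ell)|\ge h$. Call the leaf $\ell$ \emph{normal} iff
$|\phi(\ell)|=h$. On the path to a normal leaf, the root has the empty set, and
every other node $u$ adds exactly one label $\alpha_u$. For such $\ell$ and $u$, set
\[
F(\ell,u):=\phi(\ell)-\{\alpha_u\}\in\Delta_r .
\]

\subsection{A down-set gives a coding}

\begin{fact}\rm\label{SetCompl}
If $T$ is a splitting tree of a down-set $Z\subseteq\{0,1\}^k$, then
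$\dim_2(T^\circ)\le K$.
\end{fact}

\begin{proof}
We first code $H$ with $7k$ labels. Begin with $\emptyset$, and add one new label at
each of the $5k$ steps up to the root of $T$. The other labels are the pairs
$(i,0),(i,1)$ for $i\in[k]$. A node of $T$ which arises by fixing coordinate $i$ to
the value $b$ adds $(i,b)$. The chain which prolongs the leaf for $z\in Z$ adds the
missing pairs $(i,z_i)$ one by one. Of two incomparable nodes, one contains some
$(i,0)$ and the other $(i,1)$, and no node contains both. So this is a coding, and
all leaves are normal.

Sections of down-sets are down-sets, and the section for 1 is contained in the
section for 0. So at every split, the section of the light child $u'$ is contained
in that of the heavy child $u$. (If they have the same size, they are equal.) Thus
every $F(\ell',u')$ equals some $F(\ell,u)$. All members of $\Delta_r$ are therefore
of the form $F(\ell,u)$ with $u$ heavy, and $|\Delta_r|\le L$.

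Now take the $7k$ labels from $\{3,\dots,K-1\}$. Code $o_i$ by $\{1,\dots,i\}$, and
$v\in H$ by $\phi(v)\cup\{1,K\}$. Code the extra leaves by different sets
$A\cup\{K\}$, where $A\subseteq\{2,\dots,K-1\}$, $|A|=r$, and $A\notin\Delta$. There
are enough of these.

The label $K$ keeps the nodes of $H$ and the extra leaves from being below any
$o_i$. The label 1 keeps the extra leaves from being above $o_1$ or any node of $H$.
The label 2 keeps the nodes of $H$ from being above $o_2$. Finally, no extra leaf is
below a node of $H$, as $A\notin\Delta$.
\end{proof}

\subsection{The antichain can be moved to the middle layer}

In this and the next subsection, $\phi$ is a coding of $H$ by subsets of a set $G$
with $|G|=2r$. The root of $T$ has depth $5k$ in $H$, so its code has at least $5k$
labels. Fix a set $\Sigma$ of $5k$ of them. Then $\Sigma\subseteq\phi(\ell)$ for all
leaves $\ell$.

\begin{fact}\rm\label{Middle}
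Suppose $\pw(G)-\Delta$ contains an antichain of size $\binom{2r}r-L$. Then
$|\phi(\ell)|\le r+2k$ for all leaves $\ell$, and $|\Delta_r|\le L$.
\end{fact}

\begin{proof}
Among all such antichains, choose $\cA$ with $\sum_{A\in\cA}\bigl||A|-r\bigr|$
minimal.

(1) No member of $\cA$ has size less than $r$.

Otherwise, consider the members of least size $j<r$. Each has $2r-j$ supersets of
size $j+1$, and a set of size $j+1$ has only $j+1\le2r-j$ subsets of size $j$. So we
can replace these members by equally many of their supersets of size $j+1$. The
result is an antichain outside $\Delta$ with a smaller sum.

(2) The leaves have at most $r+2k$ labels.

Let $\cB$ consist of the members of $\cA$ of size more than $r$, and let $\cS$ be the
family of their subsets of size $r$. Then $\cB$, together with all $r$-sets outside
$\cS$, is an antichain. The LYM inequality gives
\[
|\cS|\ \ge\ |\cB|\binom{2r}r\Big/\binom{2r}{r+1}\ =\ \Bigl(1+\frac1r\Bigr)|\cB| .
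\]
The other members of $\cA$ are $r$-sets outside $\cS\cup\Delta_r$. So
\begin{equation}\label{Room}
|\cS\cup\Delta_r|\le L+|\cB| .
\end{equation}
Together, these give $|\cB|\le rL$ and $|\Delta_r|\le hL$. By (\ref{Lbound}), both
numbers are at most $2^{2k}$. A leaf with $r+j$ labels, where $j\le r$, has
$\binom{r+j}j\ge2^j$ subsets in $\Delta_r$. So $j\le2k$.

(3) $\cB$ is empty.

Otherwise, let $\cB'$ consist of its members of greatest size, and let $B\in\cB'$.
Choose a minimal $W\subseteq B$ with $W\notin\Delta$. Adding elements of $\Sigma$ to
a member of $\Delta$ gives a member of $\Delta$, so $W\cap\Sigma=\emptyset$.
Removing one element from $W$ leaves a subset of some $\phi(\ell)-\Sigma$. By (2),
\[
|W|\le(r+2k-5k)+1=3k .
\]
As $|B|\ge6k$, there are at least $3k$ elements $b\in B-W$, and for each of them
$B-\{b\}\notin\Delta$.

Let $\cN$ be the family of all sets $B-\{b\}$ obtained in this way from members of
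$\cB'$. In the hypercube, $\cB'\cup\cN$ spans at least $3k|\cB'|$ edges. If we had
$|\cN|<|\cB'|$, it would have fewer than $2|\cB'|\le2^{2k+1}$ vertices, and so at
most $(2k+1)|\cB'|$ edges, a contradiction. So we can replace $\cB'$ by equally many
members of $\cN$. The result is again an antichain outside $\Delta$ with a smaller
sum, which is impossible.

By (3) and (\ref{Room}), $|\Delta_r|\le L$.
\end{proof}

\subsection{The count forces a fit}

\begin{fact}\rm\label{Count}
Suppose $|\phi(\ell)|\le r+2k$ for all leaves $\ell$, and $|\Delta_r|\le L$. Then
$T$ fits a subset of $\{0,1\}^k$.
\end{fact}

\begin{proof}
(1) We list members of $\Delta_r$.

For a normal leaf $\ell$, list the sets $F(\ell,u)$ with $u\le\ell$ heavy. The nodes
whose code is contained in $F(\ell,u)$ are exactly those strictly below $u$. Hence,
for heavy and light nodes alike,
\begin{equation}\label{Parent}
F(\ell,u)=F(\ell',u')\ \Rightarrow\ u\text{ and }u'\text{ have the same parent.}
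\end{equation}
If both are heavy, then $u=u'$, and thus $\ell=\ell'$. So the sets listed so far are
pairwise different.

A leaf $\ell$ which is not normal has $r+j$ labels, where $2\le j\le2k$. For this
leaf, list all sets $\phi(\ell)-\Sigma'$ with $\Sigma'\subseteq\Sigma$ and
$|\Sigma'|=j$. There are $\binom{5k}j\ge\binom{5k}2>h$ of them. Each determines
$\ell$, since its union with $\Sigma$ is $\phi(\ell)$. Each lacks at least two
elements of $\Sigma$, and so differs from all sets listed for normal leaves.

A normal leaf thus contributes as many sets as it contributes pairs to $L$. Any
other leaf contributes strictly more. As $|\Delta_r|\le L$, all leaves are normal,
and the list is all of $\Delta_r$.

(2) The exchange property.

Let $u'$ be light, with heavy sibling $u$, and let $\ell'\ge u'$ be a leaf. The set
$F(\ell',u')$ is on the list. By (\ref{Parent}), it is $F(\ell,u)$ for some leaf
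$\ell\ge u$. That is,
\begin{equation}\label{Exchange}
\phi(\ell)=(\phi(\ell')-\{\alpha_{u'}\})\cup\{\alpha_u\}.
\end{equation}

(3) We find the coordinates.

Let $v_0$ be the root of $T$, and $v_i$ the heavy child of $v_{i-1}$ in $H$, for
$i=1,\dots,k$. Then $\phi(v_0)=\Sigma$, and $v_k$ is a leaf. Set
\[
G_i:=\{\alpha_u:\ u\text{ is a child of }v_{i-1}\}.
\]
Each $G_i$ has one or two elements, and the $G_i$ are pairwise disjoint. To see
this, consider a label $\alpha_u$ with $u>v_i$. It is not in $\phi(v_i)$, so it
differs from $\alpha_{v_i}$. It also differs from $\alpha_{u'}$ for a sibling $u'$
of $v_i$, since otherwise $\phi(u')\subseteq\phi(u)$.

For every leaf $\ell\ge v_{i-1}$, the set $\phi(\ell)-\phi(v_{i-1})$ consists of
exactly one element from each of $G_i,\dots,G_k$. This follows by downward induction
on $i$: directly for the leaves $\ge v_i$, and by (\ref{Exchange}) for the others.

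Map each $G_i$ injectively into $\{0,1\}$. Then the sets $\phi(\ell)-\Sigma$ become
pairwise different points of $\{0,1\}^k$.

(4) Let $u,u'$ be any two siblings, with $u'$ light. Both sides of (\ref{Exchange})
are codes of leaves, so by (3) the two different labels $\alpha_u,\alpha_{u'}$ form
one of the sets $G_i$. Coordinate $i$ then has one value on the leaves $\ge u$, and
the other value on the leaves $\ge u'$. By (\ref{Exchange}), flipping it maps the
latter into the former. So Fact \ref{Local} applies.
\end{proof}

\begin{fact}\rm\label{SetSound}
If $\dim_2(T^\circ)\le K$, then $T$ fits a subset of $\{0,1\}^k$.
\end{fact}

\begin{proof}
Take a coding by subsets of $[K]$. The code of $o_{K-1}$ is not $[K]$, as this node
is not above the root of $H$. So $o_i$ has exactly $i$ labels, and we may assume
that its code is $\{1,\dots,i\}$.

The nodes of $H$ and the extra leaves are not below $o_{K-1}$, so they all have the
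label $K$. The nodes of $H$ have the label 1. The extra leaves do not, as they are
not above $o_1$. Delete the labels 1 and $K$. We obtain a coding of $H$ by subsets
of $G:=\{2,\dots,K-1\}$, where $|G|=2r$. The extra leaves become an antichain of
size $\binom{2r}r-L$ in $\pw(G)$. It lies outside $\Delta$, as no extra leaf is
below a leaf of $H$. Now apply Facts \ref{Middle} and \ref{Count}.
\end{proof}

\section{Both problems are NP-complete}\label{End}

We can now prove Theorem \ref{Main}.

\begin{proof}
(1) and (2). Every $P$ can be coded with $|P|$ labels, by giving each element the
set of elements below or equal to it. Exponents can be replaced by their ranks. So
both problems are in NP.

Given a partial Latin square of order $n$, compute $k$ and $T$ by Proposition
\ref{Core}, and then $T^*$ and $T^\circ$. These trees have $2^{O(k)}=n^{O(1)}$
nodes, and are found in polynomial time. By Proposition \ref{Core} and Facts
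\ref{MultiCompl}, \ref{MultiSound}, \ref{SetCompl} and \ref{SetSound},
\[
\text{the square has a completion}\ \Leftrightarrow\ \mdim(T^*)\le k
\ \Leftrightarrow\ \dim_2(T^\circ)\le12k .
\]

(3), lower bound. By \cite{Col84}, 3-SAT in $\nu$ variables reduces in polynomial
time to the completion of squares of order $n=\nu^{O(1)}$. The bounds on the number
of labels in our instances are then $O(\log\nu)$. An algorithm as in (3) would
decide 3-SAT in time $2^{\nu^{o(1)}}$.

(3), upper bound. For sets, answer no if $|P|>2^k$. Otherwise, try all maps from $P$
to $\pw([k])$.

For multisets, answer no if $P$ has more than $2^k$ leaves. Removing a node $v$ with
only one child $u$ does not change $\mdim$. Indeed, in a coding of the smaller tree,
we may make the exponents pairwise different, even and positive, breaking ties along
a linear extension. Then $a^{e_u-1}A_u$ is a code for $v$. After all such removals,
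fewer than $2^{k+1}$ nodes are left. Try all codings with exponents below $2^{k+1}$.
\end{proof}

\section{Comments}

\begin{enumerate}
\item[(1)] The hardness passes to every class of orders which contains the rooted
trees. Examples are the series-parallel orders, the orders of Dushnik--Miller
dimension at most 2, and the orders whose cover graph has treewidth 1.

\item[(2)] The examples in \cite{GS11} refute particular inductive procedures,
without any assumption. Theorem \ref{Main} excludes all polynomial procedures, even
on trees, under the assumption P $\ne$ NP.

\item[(3)] In $T^\circ$, all nodes except the root have at most two children, but
the root has very many. We do not know whether the 2-dimension of trees of bounded
degree can be computed in polynomial time.

\item[(4)] The reductions distinguish a given number of labels from the next one.
They do not exclude a polynomial time approximation scheme for trees.
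\end{enumerate}

\end{document}
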